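# Polynomial Closure Certificates Can Require Large or Ambiguous Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

A closure certificate verifies an LTL property on the product of a dynamical system with a Büchi automaton for the negated property. Such certificates are known to subsume state triplet proofs, which cut every simple path of the automaton with a barrier certificate. This paper determines the worst-case cost of that subsumption, in automaton states, when the closure certificate must be polynomial.

For infinitely many $n$, we construct a linear system of dimension $O(n)$ and a property whose negation has a deterministic automaton with $O(n)$ states, cut by $O(n)$ linear barrier certificates. If an automaton for the negation has at most $r$ accepting runs per word and admits a polynomial closure certificate of any degree, then it has at least $2^{n/r}$ states. For $r\le n/\log n$ this is optimal up to the constant in the exponent. The labeled regions of the example touch, but for each fixed degree the bound survives a small positive margin between them. For arbitrary templates, we show that polynomial-size subsumption on automata of bounded ambiguity would imply $\mathsf{NP}\cap\mathsf{coNP}\subseteq\mathsf{P/poly}$.

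## 1 Introduction

Certificate-based verification against linear temporal logic (LTL) begins with two choices: an automaton for the negated specification, and a template for the certificate. When the search fails, the usual remedy is to enlarge the template. We show that the automaton can be an obstacle that no increase in polynomial degree removes, and we measure how much it must grow.

**State Triplets and Closure Certificates.** A barrier certificate [1] can show that a letter $b$ never occurs after a letter $a$. The state triplet approach [2] uses such facts to cut the paths of the automaton that lead to acceptance. Murali, Trivedi, and Zamani [3] introduced closure certificates, which are real-valued versions of transition invariants [4], and showed that every state triplet proof yields one. The certificate they construct is discontinuous, whereas their sum-of-squares method searches for one polynomial per pair of automaton states. We ask whether the subsumption can be carried out with polynomials, possibly after changing the automaton.

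**Why the Automaton Matters.** Consider a system that holds two constant real numbers $\zeta_1,\zeta_2$ and makes truthful reports about their signs. A bad trace first reports $\zeta_1>0$ or $\zeta_2>0$, and then reports both $\zeta_1<0$ and $\zeta_2<0$. Clearly no bad trace occurs.

The minimal automaton forgets which report came first. At that point, a closure certificate must be negative on three open quadrants and nonnegative on the fourth, and no polynomial has this sign pattern. An automaton that remembers the first report can use $-\zeta_1$ or $-\zeta_2$. So the automaton must itself identify a reason why the trace is impossible. We turn this observation into a communication problem and choose a specification for which that problem is hard.

**Contributions.**

1. We give linear systems with state triplet proofs of size $O(n)$ on deterministic automata, such that every equivalent $r$-ambiguous automaton with a polynomial closure certificate has at least $2^{n/r}$ states (Theorem 1). With touching regions this holds for all degrees. For degree at most $d$ it holds with a margin of $2^{-\mathrm{poly}(n,d)}$.
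2. We show that $k$ strict barrier certificates on a deterministic automaton with $|Q|$ states always yield an $r$-ambiguous automaton with $|Q|(r2^{\lceil k/r\rceil}+k)$ states and a closure certificate whose pieces are constants or the given barriers (Theorem 2). The trade-off is thus tight for $r\le n/\log n$ (Corollary 1).
3. We show that, unless $\mathsf{NP}\cap\mathsf{coNP}\subseteq\mathsf{P/poly}$, no efficiently evaluable template gives polynomial-size subsumption on automata of bounded ambiguity (Theorem 3). Proving this without an assumption would prove $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ (Proposition 2).

We use the state triplet approach as formulated in [3, Section 5.1], which cuts simple paths, that is, paths without repeated states. The original continuous-time method [2] cuts the larger family of paths without repeated edges. Proposition 1 shows that under this stronger requirement the cost is polynomial. The lower bound on automata in Theorem 1 does not refer to either formulation.

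**Related works.** The closest results are the subsumption theorem of [3] and its analog for co-Büchi barrier certificates [5]. Neither comes with a lower bound. The works [3, 6, 7] exhibit systems on which one kind of certificate fails in a fixed template while another succeeds. We know of no earlier bound for closure certificates that ranges over all degrees and all automata of a given ambiguity. Ours is not a bound on determinization, since our languages have small deterministic automata.

Several tools are borrowed.

- The automaton adapts hardness reductions for paths avoiding forbidden pairs or transitions [8, 9].
- Polynomial signs behave like parities at widely separated scales, as in the theory of fans [10]. Our quantitative version uses the isolation argument of [11].
- Lemma 5 is essentially known. It combines Razborov's rank method [12], the lifting of Pitassi and Robere [13], and Grigoriev's argument for Tseitin formulas [14]. We include a short proof.
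- Handling $r$ accepting runs at the cost of an $r$-th root follows [15].
- The upper bound uses a prophecy variable [16].
- Section 5 follows the method of interpolation [17], with span programs as interpolants [18].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$.

### 2.1 Systems and Specifications

A system is a tuple $\mathfrak S=(\mathcal X,\mathcal X_0,f)$, with a compact Euclidean state set $\mathcal X$, initial states $\mathcal X_0\subseteq\mathcal X$, and a map $f:\mathcal X\to\mathcal X$. A labeling $\mathcal L:\mathcal X\to\Sigma$ turns trajectories into words over a finite alphabet, and $\mathcal X_a=\mathcal L^{-1}(a)$. In LTL formulas, the letters serve as mutually exclusive atomic propositions.

A nondeterministic Büchi automaton (NBA) $\mathcal A=(\Sigma,Q,Q_0,\delta,Acc)$ accepts a word if some run on it visits $Acc$ infinitely often. It is *deterministic* if $|Q_0|=1$ and $|\delta(i,a)|\le1$ for all $i,a$. It is *$r$-ambiguous* if every word has at most $r$ accepting runs.

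The *product* has an edge $(x,i)\to(f(x),i')$ for each $i'\in\delta(i,\mathcal L(x))$. A pair is *reachable* if a path leads to it from $\mathcal X_0\times Q_0$.

### 2.2 Closure Certificates

**Definition 2.1 (Closure certificate [3]).** A closure certificate (CC) for $\mathfrak S$ and $\mathcal A$ is a family of bounded functions $\mathcal T_{i,j}:\mathcal X\times\mathcal X\to\mathbb R$, for $i,j\in Q$, called *pieces*. For some $\xi>0$ it must satisfy

$$\mathcal T_{i,i'}(x,f(x))\ge0,\tag{1}$$

$$\mathcal T_{i',j}(f(x),y)\ge0\implies\mathcal T_{i,j}(x,y)\ge0,\tag{2}$$

$$\mathcal T_{s,\ell}(x_0,y)\ge0\ \wedge\ \mathcal T_{\ell,\ell'}(y,y')\ge0\implies\mathcal T_{s,\ell'}(x_0,y')\le\mathcal T_{s,\ell}(x_0,y)-\xi\tag{3}$$

for all $x,y,y'\in\mathcal X$, $x_0\in\mathcal X_0$, $i,j\in Q$, $i'\in\delta(i,\mathcal L(x))$, $s\in Q_0$, and $\ell,\ell'\in Acc$. It is *polynomial of degree at most $d$* if every piece is.

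Our lower bounds use only the following consequence of the definition.

**Lemma 1 (Separation).** Let $\mathcal T$ be a CC, and let $(y,\ell)$ with $\ell\in Acc$ lie on a cycle of the product.

1. If a nonempty path leads from $(x,q)$ to $(y,\ell)$, then $\mathcal T_{q,\ell}(x,y)\ge0$.
2. If $(x,q)$ is reachable, then $\mathcal T_{q,\ell}(x,y)<0$.

*Proof.* Part 1 follows from (1) and (2) by induction on the path. In particular, $\mathcal T_{\ell,\ell}(y,y)\ge0$. If part 2 failed, repeated use of (2) would give $\mathcal T_{s,\ell}(x_0,y)\ge0$ for an initial pair $(x_0,s)$. Then (3) with $(y',\ell')=(y,\ell)$ would give $0\le-\xi$. ∎

### 2.3 The State Triplet Approach

A *barrier certificate* for a pair of letters $(a,b)$ is a bounded function $\mathcal B:\mathcal X\to\mathbb R$ such that $\mathcal B\le0$ on $\mathcal X_a$, $\mathcal B>0$ on $\mathcal X_b$, and $\mathcal B(x)\le0$ implies $\mathcal B(f(x))\le0$.

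We call it *strict* if, in addition, $\mathcal B<0$ on $\mathcal X_a$ and $\mathcal B(x)<0$ implies $\mathcal B(f(x))<0$. A barrier certificate that is nonincreasing along trajectories and bounded away from zero on $\mathcal X_b$ becomes strict after subtracting a constant.

**Definition 2.2 (State triplet proof [3]).** A state triplet proof on $\mathcal A$ consists of pairs $(a_m,b_m)$ with barrier certificates $\mathcal B_m$, for $m\in[k]$, that cut every simple path from $Q_0$ to $Acc$. A path is *cut* if it has two consecutive edges labeled $a_m,b_m$ for some $m$.

**Lemma 2.** Given a state triplet proof, the label of every path from $Q_0$ to $Acc$ contains some $a_m$ followed later by $b_m$.

*Proof.* Erasing cycles leaves a simple path whose edges occur in the same order in the original path. ∎

## 3 A Lower Bound for Polynomial Closure Certificates

**Theorem 1 (Size versus ambiguity).** For infinitely many $n$, there are a linear system on a box of dimension $O(n)$, labelings $\mathcal L_\varepsilon$ with $O(n)$ letters for $0\le\varepsilon<1$, and an LTL formula $\phi$ of length $O(n)$, with the following properties.

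1. The formula $\neg\phi$ has a deterministic automaton with $O(n)$ states. For every $\varepsilon$, this automaton has a state triplet proof with $O(n)$ strict linear barrier certificates, each satisfying $\mathcal B_m<-\varepsilon$ on $\mathcal X_{a_m}$ and $\mathcal B_m>\varepsilon$ on $\mathcal X_{b_m}$.
2. For each $d\ge1$ there is $\varepsilon_d=2^{-O(n^2d^3)}$ such that the following holds for $\varepsilon<\varepsilon_d$. Every $r$-ambiguous NBA for $\neg\phi$ that admits a polynomial CC of degree at most $d$ has at least $2^{n/r}$ states.

In particular, for $\varepsilon=0$ the bound holds for polynomial CCs of every degree.

We prepare the proof with three lemmas.

### 3.1 An Automaton for an Unsatisfiable Formula

Let $\Phi=C_1\wedge\dots\wedge C_K$ be an unsatisfiable CNF in which no clause contains complementary literals. Let $h\ge2$ exceed the number of occurrences of each literal. We build a deterministic automaton $\mathcal A_\Phi$.

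1. Take *junctions* $J_0,\dots,J_K$. The initial state is $J_0$, and the only accepting state is $J_K$.
2. For each literal $\lambda$ of $C_t$, add a path of $h$ edges from $J_{t-1}$ to $J_t$. We call it a *lane* with literal $\lambda$.
3. For every two lanes with complementary literals, identify an interior state of one with an interior state of the other. We call the result a *crossing*. By the choice of $h$, no interior state need be used twice.
4. Give every edge its own letter $a$, and let $\mathrm{lit}(a)$ be the literal of its lane. Add a self-loop with a further letter $\#$ at every junction.

A *turn* is a pair $(a,b)$ in which $a$ enters a crossing along one lane and $b$ leaves it along the other. Thus $\mathrm{lit}(b)=\neg\mathrm{lit}(a)$, and each crossing has two turns.

**Lemma 3.** Every simple path from $J_0$ to $J_K$ contains a turn. Moreover, $\mathcal A_\Phi$ accepts exactly the models of an LTL formula $\neg\phi_\Phi$. If the clauses have bounded width, this formula has length $O(|\Sigma|)$.

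*Proof.* A simple path without turns follows one whole lane for each clause. Since $\Phi$ is unsatisfiable, two of these lanes have complementary literals. The path then visits their crossing twice, a contradiction.

For a state $q\ne J_K$, let $E_q$ be the disjunction of the letters other than $\#$ that leave $q$. Put $\eta_q=\#\,\mathsf U\,E_q$ if $q$ is a junction, and $\eta_q=E_q$ otherwise. Put $\eta_{J_K}=\mathsf G\#$. The required formula is

$$\neg\phi_\Phi=\eta_{J_0}\wedge\mathsf G\bigwedge_{a\ne\#}\big(a\Rightarrow\mathsf X\,\eta_{\mathrm{target}(a)}\big)\wedge\mathsf{FG}\#.$$

Every accepted word satisfies it. Conversely, the first two conjuncts ensure that a word has a run. By the third, the run eventually stays in a state $q$ with $\#^\omega\models\eta_q$, which forces $q=J_K$. ∎

### 3.2 Signs of Polynomials

For $\nu$ variables and $d\ge1$, put $\varepsilon_d=(d+1)^{-\nu^2d(d+1)}$.

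**Lemma 4 (Polynomials reduce to parities).** Let $P\ne0$ be a polynomial of degree at most $d$ in $\nu$ variables. There are $\rho\in[\varepsilon_d,1]^\nu$, a set $S\subseteq[\nu]$, and $\kappa\in\{\pm1\}$ such that

$$\operatorname{sign}P(s_1\rho_1,\dots,s_\nu\rho_\nu)=\kappa\prod_{i\in S}s_i\qquad\text{for all }s\in\{\pm1\}^\nu.$$

*Proof.* Write $P=\sum_\mu c_\mu\zeta^\mu$ with all $c_\mu\ne0$. There are at most $M=(d+1)^\nu$ terms. Choose $t$ uniformly from $\{0,\dots,\nu d(d+1)\}^\nu$ and put $\rho_i=M^{-t_i}\ge\varepsilon_d$. Then

$$|c_\mu\rho^\mu|=M^{-\mathrm{wt}(\mu)},\qquad\text{where }\mathrm{wt}(\mu)=\langle\mu,t\rangle-\log_M|c_\mu|.$$

For each exponent $a$ with which $\zeta_i$ occurs, including $a=0$, let $w_{i,a}$ be the least weight of a term with $\mu_i=a$. Call $i$ *bad* if $|w_{i,a}-w_{i,a'}|<1$ for some $a\ne a'$.

With the other coordinates of $t$ fixed, $w_{i,a}-w_{i,a'}$ equals $(a-a')t_i$ plus a constant. So each pair $\{a,a'\}$ makes $i$ bad for at most two values of $t_i$, and at most $d(d+1)$ values make $i$ bad. By the union bound, some $t$ has no bad index.

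For this $t$, let $\mu$ have least weight. Every other term differs from $\mu$ in some coordinate, so its weight is larger by at least $1$. The other terms together are therefore smaller in absolute value than $|c_\mu\rho^\mu|$. Take $S=\{i:\mu_i\text{ odd}\}$ and $\kappa=\operatorname{sign}c_\mu$. ∎

### 3.3 A Hard Search Problem

We use the existence of expanders [19]. There is $\gamma>0$ such that, for infinitely many $n$, some 3-regular graph on $n$ vertices satisfies $|\partial T|\ge\gamma|T|$ for all vertex sets with $|T|\le n/2$. Here $\partial T$ is the set of edges leaving $T$.

Fix such a graph with edge set $E$, so that $|E|=3n/2$. Fix charges $c_v\in\mathbb F_2$ with $\sum_vc_v=1$, and put $b=\lceil10/\gamma\rceil$. A pair $\alpha,\beta\in(\mathbb F_2^b)^E$ *violates* the vertex $v$ if

$$\sum_{e\ni v}\langle\alpha_e,\beta_e\rangle\ne c_v.$$

This depends only on the restrictions $\alpha|_v$ and $\beta|_v$ to the three edges at $v$. Summing over $v$ counts every edge twice, so every pair violates some vertex.

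A *rectangle* is a set of pairs of the form $U\times V$. It is *monochromatic* if one vertex is violated by all of its pairs.

**Lemma 5 (Rank bound).** If the constant function $1$ is a real linear combination of the indicators of $Z$ monochromatic rectangles, then $Z\ge4^n$.

*Proof.* For $S\subseteq E$, consider the matrix $\chi_S(\alpha,\beta)=(-1)^{\sum_{e\in S}\langle\alpha_e,\beta_e\rangle}$. It depends on $b|S|$ bits of $\alpha$, so its rank is at most $2^{b|S|}$. All products below are entrywise.

Put $\psi_v=(-1)^{c_v}\chi_{\partial\{v\}}$, which equals $-1$ exactly where $v$ is violated. Put $\psi_T=\prod_{v\in T}\psi_v=\pm\chi_{\partial T}$, and define

$$W=\chi_E\sum_{|T|\le n/2}\psi_T,\qquad W_v=\chi_E\sum_{|T|=n/2,\ v\notin T}\psi_T.$$

Where $v$ is violated, the terms for $T\not\ni v$ and $T\cup\{v\}$ cancel. Hence $W=W_v$ there.

By expansion, $W_v$ is a linear combination of matrices $\chi_S$ with $|S|\le|E|-\gamma n/2$. Therefore

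$$\operatorname{rank}W_v\le2^{|E|}\,2^{b(|E|-\gamma n/2)}.$$

Expansion also gives $\partial T\ne\emptyset$ for $0<|T|\le n/2$, so $\chi_E$ has coefficient $1$ in $W$. Consider the columns $\beta$ all of whose blocks $\beta_e$ are nonzero, and expand them in the characters of $\alpha$. The character $(-1)^{\langle\alpha,\beta\rangle}$ has coefficient $1$ in column $\beta$ and coefficient $0$ in every other such column. These columns are thus independent, and

$$\operatorname{rank}W\ge(2^b-1)^{|E|}\ge2^{(b-1)|E|}.$$

Multiply the given linear combination entrywise by $W$. This writes $W$ as a combination of $Z$ matrices, each a submatrix of some $W_v$ padded with zeros. Comparing ranks gives $Z\ge2^{b\gamma n/2-2|E|}\ge2^{5n-3n}$. ∎

### 3.4 Proof of Theorem 1

**The specification.** We take Boolean variables for the bits of $\alpha$ and $\beta$, and a variable $z_{v,\sigma}$ for each vertex $v$ and each possible value $\sigma$ of $\alpha|_v$. Let $\Phi=F\wedge G$, with the clauses of $F$ listed first, where

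- $F$ has the clause $(\alpha|_v\ne\sigma)\vee z_{v,\sigma}$ for all $v$ and $\sigma$;
- $G$ has the clause $(\beta|_v\ne\tau)\vee\neg z_{v,\sigma}$ whenever the values $(\sigma,\tau)$ violate $v$.

Each disequality stands for a disjunction of $3b$ literals. Since every pair violates some vertex, $\Phi$ is unsatisfiable.

As $b$ is constant, $\Phi$ has $\nu=O(n)$ variables and $K=O(n)$ clauses, with bounded width and boundedly many occurrences of each literal. We may therefore take $h$ constant. Then $\mathcal A_\Phi$ has $O(n)$ states, letters, and turns, and $\phi=\phi_\Phi$ has length $O(n)$.

**The system.** Identify $\Sigma$ with $\{0,\dots,|\Sigma|-1\}$ so that $\#=0$, and put $H=Kh$. The system consists of a constant vector and a shift register:

$$\mathcal X=\mathcal X_0=[-1,1]^\nu\times[0,|\Sigma|]^H,\qquad f(\zeta,\pi_1,\dots,\pi_H)=(\zeta,\pi_2,\dots,\pi_H,0).$$

Put $\lambda(\zeta)=\zeta_i$ if the literal $\lambda$ is the $i$-th variable, and $\lambda(\zeta)=-\zeta_i$ if it is its negation. Define $\mathcal L_\varepsilon(\zeta,\pi)=a$ if $a=\lfloor\pi_1\rfloor$ is a letter other than $\#$ and $\mathrm{lit}(a)(\zeta)>\varepsilon$. All other states have label $\#$.

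For a turn $(a,a')$, the function $-\mathrm{lit}(a)(\zeta)$ is constant along trajectories. It is less than $-\varepsilon$ on $\mathcal X_a$ and greater than $\varepsilon$ on $\mathcal X_{a'}$. With Lemma 3, this proves part 1.

**Two families of words.** Given $\alpha$, choose a lane for each clause of $F$. Take an $\alpha$-literal that is true under $\alpha$ if there is one, and take $z_{v,\sigma}$ otherwise. Let $u(\alpha)$ be the label of the resulting path. Define $w(\beta)$ from $G$ in the same way. These words have the following properties.

- Neither word contains complementary literals.
- The literal $z_{v,\sigma}$ occurs in $u(\alpha)$ only if $\alpha|_v=\sigma$.
- The literal $\neg z_{v,\sigma}$ occurs in $w(\beta)$ only if $(\sigma,\beta|_v)$ violates $v$.
- Every word $u(\alpha)w(\beta)\#^\omega$ satisfies $\neg\phi$.

Let $\varepsilon<\varepsilon_d$, and let $\mathcal A'$ be an $r$-ambiguous NBA for $\neg\phi$ with $N$ states and a polynomial CC $\mathcal T$ of degree at most $d$. For each state $q$ of $\mathcal A'$, let $U_q$ be the set of $\alpha$ such that $u(\alpha)$ leads from an initial state to $q$. Let $V_q$ be the set of $\beta$ such that $w(\beta)\#^\omega$ is accepted from $q$.

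**Claim.** If $U_q\ne\emptyset$ and $\beta\in V_q$, then $U_q\times\{\beta\}$ is monochromatic.

Take an accepting run on $w(\beta)\#^\omega$ from $q$. Some accepting state $\ell$ occurs twice after $w(\beta)$ has been read. For every $\zeta$, the state $(\zeta,0)$ is a fixed point with label $\#$, so $((\zeta,0),\ell)$ lies on a cycle of the product.

Let $x(\zeta)$ be the state with vector $\zeta$ whose register holds $w(\beta)$ followed by zeros. Define

$$P(\zeta)=\mathcal T_{q,\ell}\big(x(\zeta),(\zeta,0)\big),$$

a polynomial of degree at most $d$. Say that $\zeta$ *supports* a word if $\lambda(\zeta)>\varepsilon$ for all literals $\lambda$ of the word.

Suppose that $\zeta$ supports $u(\alpha)$ for some $\alpha\in U_q$. The initial state with vector $\zeta$ and register $u(\alpha)w(\beta)$ emits $u(\alpha)$ and arrives at $x(\zeta)$. So $(x(\zeta),q)$ is reachable, and Lemma 1 gives $P(\zeta)<0$. In particular, $P\ne0$.

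Suppose instead that $\zeta$ supports $w(\beta)$. Then $x(\zeta)$ emits $w(\beta)\#^\omega$ and arrives at $(\zeta,0)$. Lemma 1 gives $P(\zeta)\ge0$.

Apply Lemma 4 to $P$ and consider the points $(s_i\rho_i)_i$. Since $\rho_i>\varepsilon$, such a point supports a word exactly when $s$, read as a truth assignment, makes all its literals true. Thus the parity $\kappa\prod_{i\in S}s_i$ equals

- $-1$ on all assignments satisfying the literals of $u(\alpha)$, for each $\alpha\in U_q$;
- $+1$ on all assignments satisfying the literals of $w(\beta)$.

Both kinds of assignment exist, so $S\ne\emptyset$. A variable of $S$ must occur in $w(\beta)$ and in every $u(\alpha)$ with $\alpha\in U_q$. Otherwise flipping it would change the parity while preserving the literals of that word.

This variable is shared by $F$ and $G$, so it is some $z_{v,\sigma}$. Hence $\alpha|_v=\sigma$ for all $\alpha\in U_q$, and $(\sigma,\beta|_v)$ violates $v$. This proves the claim.

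**Counting.** Every pair $(\alpha,\beta)$ lies in at least one of the rectangles $U_q\times V_q$. It lies in at most $r$ of them, because different states $q$ give different accepting runs. For a set $I$ of states, put $U_I=\bigcap_{q\in I}U_q$ and $V_I=\bigcap_{q\in I}V_q$. Inclusion–exclusion gives

$$1=\sum_{1\le|I|\le r}(-1)^{|I|+1}\,\mathbf 1_{U_I\times V_I}.$$

The sum has at most $N^r$ terms. By the claim, each nonempty $U_I\times V_I$ splits into at most $n$ monochromatic rectangles, obtained by grouping the $\beta\in V_I$ according to a violated vertex. Lemma 5 gives $nN^r\ge4^n$, and so $N\ge2^{n/r}$. ∎

## 4 Subsuming State Triplets with Ambiguous Automata

The lower bound forces the automaton to identify a contradiction. We now show that identifying one is enough.

Fix a state triplet proof with strict barrier certificates $\mathcal B_1,\dots,\mathcal B_k$. Call an NBA *tracking* if each state $i$ is either *waiting*, with a set $S(i)\subseteq[k]$, or *finished*, with an index $m(i)\in[k]$, subject to these rules.

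- Initial states are waiting with $S=\emptyset$, and accepting states are finished.
- A transition on $\sigma$ between waiting states $i$ and $i'$ has $S(i')\subseteq S(i)\cup\{m:a_m=\sigma\}$.
- A transition on $\sigma$ from a waiting state $i$ to a finished state $i'$ has $m(i')\in S(i)$ and $\sigma=b_{m(i')}$.
- Every successor of a finished state is finished with the same index.

**Lemma 6.** Every tracking NBA admits a CC whose pieces are among $0$, $-1$, and $\mathcal B_1(x),\dots,\mathcal B_k(x)$.

*Proof.* Put $\mathcal T_{i,j}=0$ if $j$ is waiting. If $j$ is finished with index $m$, put

$$\mathcal T_{i,j}(x,y)=\begin{cases}0&\text{if }i\text{ is finished with index }m,\\ \mathcal B_m(x)&\text{if }i\text{ is waiting and }m\in S(i),\\ -1&\text{otherwise.}\end{cases}$$

Condition (3) holds because $\mathcal T_{s,\ell}=-1$ for initial $s$ and accepting $\ell$. For the other conditions, let $i'\in\delta(i,\mathcal L(x))$ and let $j$ be finished with index $m$.

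Suppose first that $i'$ is finished with index $m$. Then either $i$ is too, or $m\in S(i)$ and $\mathcal L(x)=b_m$. In both cases $\mathcal T_{i,j}(x,y)\ge0$. This proves (1), and proves (2) for such $i'$.

The premise of (2) can otherwise hold only if $i'$ is waiting, $m\in S(i')$, and $\mathcal B_m(f(x))\ge0$. Strictness then gives $\mathcal B_m(x)\ge0$ and $\mathcal L(x)\ne a_m$. So $m\in S(i)$, and $\mathcal T_{i,j}(x,y)=\mathcal B_m(x)\ge0$. ∎

**Theorem 2 (Template-preserving subsumption).** Suppose that a deterministic automaton $\mathcal A$ with state set $Q$ has a state triplet proof with $k$ strict barrier certificates. For every $r\ge1$, there is an equivalent $r$-ambiguous NBA with at most $|Q|(r2^{\lceil k/r\rceil}+k)$ states that admits a CC whose pieces are constants or the given barrier certificates.

*Proof.* Partition $[k]$ into groups $I_1,\dots,I_r$ of size at most $\lceil k/r\rceil$. We define a monitor with waiting states $(g,S)$, for $g\in[r]$ and $S\subseteq I_g$, and with absorbing finished states $m\in[k]$. Its initial states are the states $(g,\emptyset)$.

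On reading $\sigma$ in state $(g,S)$, the monitor moves to the least $m\in S$ with $b_m=\sigma$. If there is none, it moves to $(g,S\cup\{m\in I_g:a_m=\sigma\})$.

Take the product of $\mathcal A$ with this monitor, with accepting set $Acc\times[k]$. It is tracking, and its only choice is the initial group, so it is $r$-ambiguous. By Lemma 2, every word accepted by $\mathcal A$ contains some $a_m$ followed later by $b_m$. The monitor finishes on this word when it guesses the group of $m$. So the language is unchanged, and Lemma 6 applies. ∎

**Corollary 1 (Tightness).** Take the examples of Theorem 1 with $\varepsilon=0$. For $1\le r\le n/\log n$, the least size of an $r$-ambiguous NBA for $\neg\phi$ that admits a polynomial CC is $2^{\Theta(n/r)}$. With no restriction on ambiguity, $O(n^2)$ states and degree one suffice.

*Proof.* Combine Theorems 1 and 2 with $|Q|,k=O(n)$. For the last statement take $r=k$. ∎

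The exponential cost disappears if the cuts must cover the larger family of paths used in [2].

**Proposition 1.** In Theorem 2, suppose that every path from $Q_0$ to $Acc$ without self-loops or repeated edges is cut. Then a deterministic automaton with $|Q|(|\Sigma|+k+1)$ states suffices.

*Proof.* Every path from $Q_0$ to $Acc$ without self-loops is cut. Indeed, a shortest uncut one cannot repeat an edge, because shortcutting between two occurrences creates no new pair of consecutive edges.

Extend $\mathcal A$ to remember the label $\sigma$ of its last transition that was not a self-loop, and put $S=\{m:a_m=\sigma\}$. Initially it remembers nothing and $S=\emptyset$. It finishes with the least $m\in S$ such that $b_m$ is the letter being read, if there is one. It accepts in finished copies of $Acc$. This automaton is deterministic, tracking, and equivalent to $\mathcal A$, so Lemma 6 applies. ∎

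## 5 Beyond Polynomial Templates

Theorem 1 uses the shape of polynomials, and it does not apply to templates with minima, maxima, or ReLU gates. We now give a conditional bound that covers these templates and holds with a constant margin.

For a system on a unit cube, the *sign complexity* of a CC is the least $s$ such that, for every piece, a Boolean circuit of size $s$ decides $\mathcal T_{i,j}(x,y)\ge0$ on $0/1$ points. For explicitly listed rational polynomials and for ReLU networks with rational weights, it is polynomial in the bit size of the certificate.

**Theorem 3 (Closure certificates compute interpolants).** Let $\Phi=F(z,\alpha)\wedge G(z,\beta)$ be an unsatisfiable 3-CNF, and put

$$U=\{z:\exists\alpha\,F(z,\alpha)\},\qquad V=\{z:\exists\beta\,G(z,\beta)\}.$$

There is a labeled system on a unit cube, with polynomial dynamics given by arithmetic formulas of total size $\mathrm{poly}(|\Phi|)$, such that:

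1. $\mathcal A_\Phi$ has a state triplet proof with nonincreasing affine barrier certificates of margin $1/6$.
2. If an $r$-ambiguous NBA for $\neg\phi_\Phi$ with $N$ states admits a CC of sign complexity $s$, then a Boolean circuit of size $\mathrm{poly}(N^r,s,|\Phi|)$ accepts all of $U$ and rejects all of $V$.

*Proof.* We may assume that $F$ and $G$ each have a clause and that no clause is a tautology. Put $H=Kh$, and let $R$ be $h$ times the number of clauses of $F$. The $i$-th letter $a$ on a lane of $C_t$ has position $\mathrm{pos}(a)=(t-1)h+i$. Order the letters lane by lane.

**The system.** It has a flag $p_\lambda$ for each literal, a binary counter $c$ with one bit per $\beta$-variable, and clock bits $\theta_1,\dots,\theta_H,\theta_*$. Every state of the cube is initial.

Let $g=\theta_*\wedge G(p,c)$, where each $z$-literal $\lambda$ of $G$ is replaced by $p_\lambda$ and $\beta$ is replaced by $c$. The clock and counter evolve by

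$$\theta_1'=0,\qquad\theta_{R+1}'=g,\qquad\theta_t'=\theta_{t-1}\text{ for all other }t\in[H],$$

$$\theta_*'=\theta_R\vee(\theta_*\wedge\neg g),\qquad c'=\theta_*\wedge(c+1).$$

The last conjunction is bitwise, and overflow is discarded. The flags evolve by

$$p_\lambda'=\begin{cases}p_\lambda\wedge\neg\theta_R&\text{for }\alpha\text{-literals},\\ p_\lambda\wedge\neg\theta_H&\text{for }z\text{-literals},\\ p_\lambda\wedge\neg\theta_H\wedge(\neg g\vee\lambda(c))&\text{for }\beta\text{-literals}.\end{cases}$$

Each update is a Boolean formula of polynomial size. Reading $\neg a$ as $1-a$ and $a\wedge a'$ as $aa'$, with $\vee$ expressed through these, gives a polynomial map of the cube into itself. It satisfies $p_\lambda'\le p_\lambda$ everywhere.

The label of a state is the least letter $a\ne\#$ with

$$\theta_{\mathrm{pos}(a)}\ge2/3,\qquad p_{\mathrm{lit}(a)}\ge2/3,\qquad p_{\neg\mathrm{lit}(a)}\le1/3,$$

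or $\#$ if there is none. For a turn $(a,b)$, the function $p_{\mathrm{lit}(b)}-1/2$ is nonincreasing, at most $-1/6$ on $\mathcal X_a$, and at least $1/6$ on $\mathcal X_b$. Lemma 3 gives part 1.

**Trajectories.** Let $x(z)$ be the following $0/1$ state. Its $z$-flags are the truth values under $z$, its $\alpha$-flags are $0$, and its $\beta$-flags are $1$. Its counter is $0$, and only the clock bit $\theta_*$ is set.

For $z\in U$, modify $x(z)$ by loading a witness into the $\alpha$-flags and setting $\theta_1$ in place of $\theta_*$. From this state the system emits the first true lane of each clause of $F$ and arrives at $x(z)$. Call the emitted word $u(z)$.

For $z\in V$, the system started at $x(z)$ emits $\#$ until the counter finds a witness, which it copies into the $\beta$-flags. It then emits the first true lane of each clause of $G$ and arrives at the origin. Call this word $w(z)$. The origin is a fixed point with label $\#$.

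Every word $u(z)w(z')\#^\omega$ with $z\in U$ and $z'\in V$ is accepted by $\mathcal A_\Phi$.

**The circuit.** Consider an NBA and a CC as in part 2. Let $\Lambda$ be the set of accepting states that lie on a cycle labeled only by $\#$. Put

$$Y(z)=\{q:\mathcal T_{q,\ell}(x(z),0)<0\text{ for all }\ell\in\Lambda\}.$$

For a set $I$ of states, define $\chi_I:V\to\{0,1\}$ by $\chi_I(z')=1$ if and only if $w(z')\#^\omega$ is accepted from every state of $I$. The circuit accepts $z$ if

$$1\in\operatorname{span}_{\mathbb R}\{\chi_I:I\subseteq Y(z),\ 1\le|I|\le r\}.\tag{4}$$

Let $z\in U$. By Lemma 1, every state reached on $u(z)$ lies in $Y(z)$. For each $z'\in V$, between $1$ and $r$ of these states accept $w(z')\#^\omega$. Inclusion–exclusion gives (4).

Let $z\in V$. By Lemma 1, no state that accepts $w(z)\#^\omega$ lies in $Y(z)$. Every function in the span therefore vanishes at $z$, and (4) fails.

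Computing $Y(z)$ takes at most $N^2$ circuits of size $s$. The $0/1$ matrix with columns $1$ and $\chi_I$, for $1\le|I|\le r$, has at most $N^r+1$ columns. Its column dependencies are determined by at most $N^r+1$ of its rows, which we build into the circuit. Gaussian elimination then decides (4) in size $\mathrm{poly}(N^r)$. ∎

**Corollary 2.** Assume $\mathsf{NP}\cap\mathsf{coNP}\not\subseteq\mathsf{P/poly}$, and fix $r$. For the instances of Theorem 3, no polynomial in $|\Phi|$ bounds both the size of an $r$-ambiguous NBA for $\neg\phi_\Phi$ and the sign complexity of a CC on it.

*Proof.* For a language in $\mathsf{NP}\cap\mathsf{coNP}$ and each input length, the Cook–Levin construction gives $F$ and $G$ of polynomial size with $U$ the language and $V$ its complement. Polynomial bounds would give polynomial-size circuits for the language. ∎

The proof uses only Lemma 1. That lemma also holds for the vector closure certificates of [7], with nonnegativity read componentwise, so the corollary covers them too. Finally, we show why some assumption is to be expected.

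**Proposition 2.** If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then every state triplet proof yields a CC on the same automaton whose pieces are Boolean circuits in the signs of the barrier certificates, of size polynomial in $|Q|+|\Sigma|+k$.

*Proof.* For $D\subseteq[k]$, call $(D,i)$ *live* if some path from $i$ to $Acc$ has a label with no $b_m$ for $m\in D$, and with no $a_m$ followed later by $b_m$ for any $m$. Erasing cycles preserves both requirements, so liveness is in $\mathsf{NP}$.

Put $D(x)=\{m:\mathcal B_m(x)\le0\}$. Define $\mathcal T_{i,j}(x,y)=-1$ if $j\in Acc$ and $(D(x),i)$ is not live, and $\mathcal T_{i,j}(x,y)=0$ otherwise.

The barrier conditions give three facts: $D(x)\subseteq D(f(x))$; if $\mathcal L(x)=a_m$ then $m\in D(x)$; and if $\mathcal L(x)=b_m$ then $m\notin D(x)$. Hence prefixing $\mathcal L(x)$ to a witness for $(D(f(x)),i')$ gives a witness for $(D(x),i)$. This proves (2), and the empty witness for $i'\in Acc$ proves (1). By Lemma 2, no pair $(D,s)$ with $s\in Q_0$ is live, so (3) holds vacuously. ∎

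## 6 Conclusion

The subsumption of state triplet proofs by closure certificates can preserve polynomial templates when the barrier certificates are strict, but only at a price in the automaton. On our examples, the logarithm of the number of states times the ambiguity must be linear in the size of the original proof, and this is attained for ambiguity up to $n/\log n$. In particular, a small deterministic automaton can be unusable at every degree while an equivalent ambiguous automaton of quadratic size admits a certificate of degree one.

Our constants are large, and the alphabet grows with $n$. Two questions remain open: whether the trade-off of Theorem 1 holds for low-degree certificates at a constant margin, and whether the gap between the assumptions of Corollary 2 and Proposition 2 can be closed.
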